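\documentclass[a4paper,10pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\E{\mathbb{E}}
\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}
\def\Ch{\mathsf{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Recovering localized drifts of Gaussian processes from high-frequency data:
a spectral criterion and the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a drift that dies out can be recovered from one finely sampled
path in stationary Gaussian noise. The drift is an unknown mixture of decaying
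exponentials whose rates lie in a given convex set. For an arbitrary continuous
kernel, consistent estimation is possible if and only if the logarithm of the
spectral density $f$ is not integrable against a certain harmonic measure. For
completely monotone drifts with decay rates at least $\kappa$, the condition is
$\int(1+|\lambda|)^{-3}\log f(\lambda)\,d\lambda=-\infty$. The Gaussian kernel
$ae^{-bt^2/2}$ lies exactly on this boundary. For this kernel and an unknown initial
level, the pointwise minimax risk has the exact order
$\Lambda_n^{-\kappa^2/(4\pi b)}(\log\Lambda_n)^{-1/2}$, where
$\Lambda_n=\min\{h_n^{-1},(nT_n)^{1/3}\}$, $h_n$ is the mesh and $T_n$ the horizon.
An explicit estimator attains this rate in probability without knowledge of the
kernel and without matrix inversion. Measurement errors are also covered, and
change only $\Lambda_n$.
\end{abstract}

\section{Introduction}
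A transient signal is hard to separate from stationary noise, because a longer
record contains almost no more of it. We study this problem in the model
\begin{equation}\label{model}
X_t=x_0+Z_t+m(t),\qquad m(t)=\int_0^t\mu(u)\,du.
\end{equation}
Here $Z$ is a centered stationary Gaussian process with continuous kernel
$K(t)=\int e^{i\lambda t}F(d\lambda)$, and $f$ denotes the density of the
absolutely continuous part of $F$. The data are $Y_i=X_{t_i}+\tau_n\varepsilon_i$
at $t_i=ih_n$, $i=0,\ldots,n$. The $\varepsilon_i$ are independent standard normal
variables, independent of $Z$, and $\tau_n\ge0$ is known. Throughout,
\begin{equation}\label{sampling}
h_n\to0,\qquad T_n=nh_n\to\infty,\qquad \tau_n^2h_n\to0.
\end{equation}

For $x_0=\tau_n=0$, Shimizu~\cite{s25,s26} analyzes least squares on the increments
of $X$. The method works when the drift accumulates. For the directly Riemann
integrable (DRI) drift $\xi e^{-t}$ and the Gaussian kernel it has a random limit
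\cite[Proposition~3.1]{s25}. Both papers point out that such a failure concerns one
estimator. They leave open whether localized drifts can be estimated by other
means, and how accurately.

Classical results do not settle this. The regression theory of Grenander and
Rosenblatt~\cite{gr57} requires signals of divergent energy. The amplitude of one
known shape can be estimated consistently precisely when that shape lies outside the
reproducing kernel space of the noise; see Parzen~\cite{p61} and Ibragimov and
Rozanov~\cite{ir78}. When $x_0$ is known and $Z$ is ergodic, the sample mean gives
the single number $\int_0^\infty\mu$. Our question is whether the unknown shape of
$\mu$ can be recovered.

We answer it for mixtures $\mu(t)=\int_Ee^{-st}\nu(ds)$, which describe the
relaxation of a stable linear system with unknown modes in $E$. Our first result is
a necessary and sufficient condition, valid for every kernel. For bounded $E$ it is
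Krein's condition~\cite{k45} for $Z$ to be deterministic. For
$E=[\kappa,\infty)$ the weight $\lambda^{-2}$ in Krein's integral becomes
$\lambda^{-3}$, and the Gaussian kernel turns out to be critical. Our main result
is the minimax rate in this critical case, including its logarithmic factor, under
every design satisfying \eqref{sampling}. With exact observations the rate is
polynomial. Its exponent is $\kappa^2/(4\pi b)$, so it is set by the ratio of the
time scales of the noise and the drift. We also attain the rate when the kernel is
unknown.

Several tools come from earlier work. The reduction to linear estimators is due to
Ibragimov and Khas'minskii~\cite{ik85} and Donoho~\cite{d94}. It leads to a problem
of simultaneous approximation, of the type studied by duality in
Khrushchev~\cite{kh78} and Bergqvist and Malman~\cite{bm24}. Our filter is a
weighted relative of the approximants to the sign function in Eremenko and
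Yuditskii~\cite{ey07}. To fit it into a short horizon we borrow the Chebyshev
substitution of stabilized Runge--Kutta methods~\cite{hs80}. Brown and
Grabovsky~\cite{bg24} find power laws for a different problem about completely
monotone functions, namely extrapolation under a small deterministic error. In our
problem the noise does not become small. To our knowledge, the criterion for
unbounded $E$ and the minimax rate are new.

The criterion is stated in Section~\ref{sec:crit}, the minimax rate in
Section~\ref{sec:rate}, and the result for an unknown kernel in
Section~\ref{sec:adapt}. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:end} concludes.

\paragraph{Notation.}
We often drop the index $n$. Positive constants $c,C$ do not depend on $n$ and may
vary, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$ for large $n$. We write
$\CC_+=\{\re s>0\}$, and $\Ch_d$ is the Chebyshev polynomial of degree $d$.
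A \emph{filter} is a sum $P(s)=\sum_{i=0}^nc_ie^{-st_i}$ with real coefficients.
Its output is $P[Y]=\sum_ic_iY_i$.

\section{Recoverable drifts}\label{sec:crit}
The set of decay rates satisfies the following condition.
\begin{description}
\item[(E)] The set $E\subset\CC_+$ is closed in $\CC$, convex, and symmetric about
the real axis. It has more than one point and lies in a sector
$\{|\im s|\le C\re s\}$.
\end{description}
Then $\kappa=\min_E\re s>0$. Fix $B>0$ and let $\cM$ be the class of drifts
\begin{equation}\label{class}
\mu(t)=\int_Ee^{-st}\,\nu(ds),\qquad |\nu|(E)\le B,
\end{equation}
where $\nu$ is a complex measure with $\nu(\overline A)=\overline{\nu(A)}$.
These drifts are real, continuous, and bounded by $Be^{-\kappa t}$, hence DRI.
For $t>0$ define
\[
R_n(t)=\inf_{\widehat\mu}\ \sup_{x_0\in\R,\ \mu\in\cM}
 \{\E|\widehat\mu-\mu(t)|^2\}^{1/2},
\]
where the infimum is over all estimators, with $K$ known. Let $R_n^0(t)\le R_n(t)$
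be the same risk when $x_0=0$ is known, as in \cite{s25}.

Put $\Omega=\CC_+\setminus E$. Let $\omega(d\lambda)$ be the harmonic measure of
$\Omega$ at $\kappa/2$, restricted to the axis $\{i\lambda:\lambda\in\R\}$. It is
dominated by the Poisson measure of $\CC_+$. It therefore has a bounded density,
and $\int\log^+f\,d\omega<\infty$.

\begin{thm}[Criterion for recovery]\label{thm:crit}
Suppose \eqref{sampling} and (E), and let $t>0$.
\begin{enumerate}
\item[(i)] If $\int\log f\,d\omega=-\infty$, then $R_n(t)\to0$.
\item[(ii)] If $\int\log f\,d\omega>-\infty$, then $\inf_nR_n^0(t)>0$. Moreover,
there is $\mu\in\cM$ with $\mu(t)>0$ for which $(Z_u+m(u))_{u\ge0}$ and
$(Z_u)_{u\ge0}$ have equivalent laws. Thus no estimator of $\mu(t)$ is consistent
at every drift in $\cM$, even from a continuous record.
\end{enumerate}
\end{thm}

\begin{cor}[Explicit weights]\label{cor:weights}
In each of the following cases, $R_n(t)\to0$ if and only if
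\[
\int_\R\frac{\log f(\lambda)}{(1+|\lambda|)^p}\,d\lambda=-\infty.
\]
\begin{enumerate}
\item[(a)] $E$ is bounded, and $p=2$.
\item[(b)] $E=\{\re s\ge\kappa,\ |\im s|\le w\}$ with $w\ge0$, and $p=3$.
\item[(c)] $E=\kappa+\{re^{i\phi}:r\ge0,\ |\phi|\le\vartheta\}$ with
$0<\vartheta<\pi/2$, and $p=1+2\pi/(\pi-2\vartheta)$.
\end{enumerate}
\end{cor}

\begin{example}[Standard kernels]
For OU and Mat\'ern kernels, $-\log f(\lambda)\asymp\log|\lambda|$ at infinity, and
recovery fails for every $E$. For rational quadratic kernels,
$-\log f(\lambda)\asymp|\lambda|$. Since an unbounded $E$ contains
$[\kappa,\infty)$, recovery is then possible exactly when $E$ is bounded. For the
Gaussian kernel it is possible in cases (a) and (b), and fails in every sector,
however narrow. In case (b) the integral diverges only logarithmically.
\end{example}

\section{The minimax rate in the critical case}\label{sec:rate}
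In this section and the next, $E=[\kappa,\infty)$ and the kernel has a Gaussian
spectral tail.
\begin{description}
\item[(G)] $F(d\lambda)=f(\lambda)\,d\lambda$ and, for some $b,C_0>0$,
\[
|\log f(\lambda)+\lambda^2/(2b)|\le C_0(1+|\lambda|),\qquad\lambda\in\R.
\]
\end{description}
This holds for $ae^{-bt^2/2}$. It also holds for finite sums
$\sum_ja_je^{-b_jt^2/2}\cos(w_jt)$ with $a_j,b_j>0$, taking $b=\max_jb_j$.

\subsection{The rate}
With the convention $N_n=n$ when $\tau_n=0$, define
\begin{equation}\label{band}
N_n=\min\Bigl\{n,\ \log\frac1{\tau_n^2h_n}\Bigr\},\qquad
\Lambda_n=\min\bigl\{h_n^{-1},\ (N_nT_n)^{1/3},\ N_n^{1/2}\bigr\}.
\end{equation}
Both tend to infinity. Put
\[
r_n=r_n(b)=\Lambda_n^{-\kappa^2/(4\pi b)}(\log\Lambda_n)^{-1/2}.
\]

\begin{thm}[Minimax rate]\label{thm:rate}
Suppose \eqref{sampling} and (G). For every $t>0$,
\[
R_n(t)\asymp r_n.
\]
The upper bound is attained by the linear estimator \eqref{estimator}.
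When the initial level is known,
$cr_n(\log\Lambda_n)^{-2}\le R_n^0(t)\le Cr_n$ for large $n$.
The same bounds hold for the subclass $\nu\ge0$ of completely monotone drifts.
\end{thm}

\begin{remark}[Sampling regimes]
For exact observations the last entry of $\Lambda_n$ is redundant, because
$n^{1/2}=(h^{-1})^{1/4}\{(nT)^{1/3}\}^{3/4}$. If $Th\ge1$, the rate is
\[
h^{\kappa^2/(4\pi b)}\{\log(1/h)\}^{-1/2},
\]
and a longer horizon does not improve it. If $Th\le1$, then
$\Lambda=(T^2/h)^{1/3}$. For $h=n^{-1/2}$ and $\kappa^2>4\pi b$, this
nonparametric rate is faster than $n^{-1/2}$. For a fixed $\tau>0$ and
$T^2\ge\log(1/h)$, the rate is
$\{\log(1/h)\}^{-\kappa^2/(8\pi b)}\{\log\log(1/h)\}^{-1/2}$.
\end{remark}

\begin{example}[Exponential drifts]
For suitable $\kappa$ and $B$, the class contains the family $\xi e^{-t}$ of
\cite[Proposition~3.1]{s25} and the family $e^{-\xi t}$ of
\cite[Example~3.5]{s26}. Under the Gaussian kernel both are therefore recovered at
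rate $r_n$, with no use of their parametric form. We do not claim that this rate is
optimal within these one-parameter families.
\end{example}

\subsection{The estimator}\label{sec:est}
The estimator combines numerical differentiation with a filter that nearly
preserves every $e^{-st}$, $s\ge\kappa$, and nearly annihilates $Z$. It uses two
small constants $\delta,\eta\in(0,1)$ and an integer $k>\kappa^2/(4\pi b)$.
Their choice is described in Section~\ref{sec:upper}. It depends only on $\kappa$
and on the dyadic interval $[2^j,2^{j+1})$ that contains $b$.

Let $H$ be the largest multiple of $h$ not exceeding
$\min\{\Lambda^{-1},T^2\Lambda^{-3}\}$. This minimum is at least $h$, and
\eqref{band} gives
\begin{equation}\label{budget}
\Lambda^{3/2}H^{1/2}\le T,\qquad \Lambda^{3/2}H^{-1/2}\le\sqrt2\,N.
\end{equation}
Set $\alpha=\kappa^2/2$, $d=\lceil(\eta\Lambda H)^{-1/2}\rceil$, and
$W=(Hd^2)^{-1}\in[\eta\Lambda/4,\eta\Lambda]$. Define
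\begin{equation}\label{subst}
v(s)=\kappa+\frac W2\bigl\{1-\Ch_d(2e^{-(s-\kappa)H}-1)\bigr\},\qquad
x(s)=v(s)^2-\alpha.
\end{equation}
Thus $x(s)$ is a polynomial in $e^{-sH}$ that approximates $s^2-\alpha$. The latter
function is at least $\alpha$ on $E$ and at most $-\alpha$ on the imaginary axis.

To separate these two ranges, put $D=(\kappa+W)^2$,
$J=\lfloor\delta^6W^2\rfloor$, $J'=\lceil D/(8b)\rceil$, and
\[
y_j=4\pi b\,j\,\{1+j^{-1/4}+(j/W^2)^{1/4}\},\qquad
p(\phi)=\prod_{j=1}^J(1+\phi/y_j).
\]
Define the polynomial
\begin{equation}\label{A}
A(x)=\Bigl(1-\frac xD\Bigr)^{J'}\,\frac{p(\phi)+p(-\phi)}2,\qquad
\phi^2=\alpha^2-x^2,
\end{equation}
and let
\begin{equation}\label{Pi}
\Pi(x)=\frac12+\lim_{R\to\infty}\frac1{2\pi}\int_{-R}^R
 \frac{A(iy)-A(x)}{(x-iy)A(iy)}\,dy.
\end{equation}
We shall see that $\Pi$ is a real polynomial of degree less than $J+J'$.

Finally, let $\iota=\lfloor(h\Lambda)^{-1}\rfloor$ and $h'=\iota h$. For each of
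the $\iota$ grid points $u\in[t,t+h')$, interpolate the data at
$u,u+h',\ldots,u+kh'$ by a polynomial of degree $k$ and take its derivative at $t$.
The average of these derivatives is the output of a filter $Q$. Our estimator is
\begin{equation}\label{estimator}
\widehat\mu_n(t;b)=P_n[Y],\qquad P_n(s)=\Pi(x(s))\,Q(s).
\end{equation}
It does not depend on $B$ or $C_0$.

\section{Unknown covariance}\label{sec:adapt}
Only the number $b$ has to be estimated, and one linear statistic suffices. Put
$d_*=\lfloor\Lambda^{3/2}H^{-1/2}/16\rfloor$ and
\[
P_*(s)=\{\Ch_{d_*}(2e^{-sH}-1)-1\}\,\frac1\iota\sum_{i=0}^{\iota-1}e^{-st_i},
\qquad
\Psi_n(\theta)=\frac12\log\int_\R|P_*(i\lambda)|^2e^{-\theta\lambda^2/2}\,d\lambda.
\]
This filter is bounded on $E$ and amplifies the noise exponentially. Since
$|P_*(i\lambda)|$ is periodic and not identically zero, $\Psi_n$ is a decreasing
bijection of $(0,\infty)$ onto $\R$. Define
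\[
\widehat b_n=\frac1{\Psi_n^{-1}(\log|P_*[Y]|)},\qquad
\widetilde b_n=\frac{\lceil\widehat b_n\log\Lambda_n\rceil+1}{\log\Lambda_n}.
\]

\begin{thm}[Adaptation to the kernel]\label{thm:adapt}
Suppose \eqref{sampling} and (G), and let $t>0$. Uniformly in $x_0\in\R$ and
$\mu\in\cM$,
\[
\widehat b_n-b=O_P(\Lambda_n^{-1}),\qquad
\widehat\mu_n(t;\widetilde b_n)-\mu(t)=O_P(r_n).
\]
For $K(t)=ae^{-bt^2/2}$, the first bound improves to $O_P(\Lambda_n^{-2})$.
\end{thm}

\begin{remark}
For exact observations and $\sqrt{T_n}\,h_n\to0$, we have
$\Lambda_n^{-2}=o(T_n^{-1})$. Under this mesh condition the moment estimator of $b$
in \cite{s25} has error of order $T_n^{-1/2}$, although it allows nonanalytic
drifts. Estimation of Gaussian-kernel parameters from dense data has been studied
by likelihood methods; see Loh and Lam~\cite{ll00} and Qaqish et al.~\cite{qbl26}.
The purpose of $\widehat b_n$ is to be insensitive to the whole class $\cM$.
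\end{remark}

\section{Proofs}\label{sec:proofs}
We use the following standard facts; see Duren~\cite{du70} and Garnett and
Marshall~\cite{gm05}. A function is of \emph{bounded type} if it is a quotient of
bounded analytic functions. Analytic functions with positive real part, and $H^2$
functions, are of bounded type. A function of bounded type in $\Omega$ has finite
nontangential limits almost everywhere on $i\R$. Unless it vanishes identically,
the logarithm of their modulus is $\omega$-integrable.

\subsection{Preliminary bounds}
Fix $t>0$. For a filter $P$ put
\[
\beta_P(s)=e^{-st}-\frac{P(0)-P(s)}s,\qquad
\sigma(P)^2=\int|P(i\lambda)|^2F(d\lambda)+\tau^2\sum_ic_i^2.
\]
Then $P[Y]$ has mean $x_0P(0)+\mu(t)-\int\beta_P\,d\nu$ and variance
$\sigma(P)^2$. Define
\[
\cE(P)=B\sup_E|\beta_P|+\sigma(P),\qquad
\rho_n=\inf_{P(0)=0}\cE(P),\qquad \rho_n^0=\inf_P\cE(P).
\]
Let $\mathcal G$ be the set of pairs $(g,e)$ with $e\in\R^{n+1}$ and
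\[
g(u)=\int e^{i\lambda u}G(\lambda)F(d\lambda),\qquad
G(-\lambda)=\overline{G(\lambda)},\qquad \|G\|_{L^2(F)}^2+|e|^2\le1.
\]
The next lemma is the form of the reduction in \cite{d94,ik85} that we need.

\begin{lem}[Reduction to filters]\label{lem:dual}
We have $\rho_n/4\le R_n(t)\le\rho_n$. There are $\mu_n\in\cM$, $x_n\in\R$, and
$(g_n,e)\in\mathcal G$ such that
\begin{equation}\label{extremal}
\mu_n(t)=\rho_n,\qquad x_n+m_n(t_i)=g_n(t_i)+\tau e_i,\quad 0\le i\le n.
\end{equation}
The same holds for $R_n^0(t)$ and $\rho_n^0$, with $x_n=0$. If $E\subset\R$, the
risk bounds also hold for the subclass $\nu\ge0$.
\end{lem}
\begin{proof}
The upper bounds follow from the mean and variance of $P[Y]$. Next,
\[
\cE(P)=\max_{\mu\in\cM,\ (g,e)\in\mathcal G}
 \Bigl[\mu(t)-\sum_ic_i\{m(t_i)-g(t_i)-\tau e_i\}\Bigr].
\]
By (E), the functions $e^{-st}$ and $(1-e^{-st_i})/s$ vanish at infinity in $E$.
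By weak compactness, the vectors $(\mu(t),(m(t_i)-g(t_i)-\tau e_i)_i)$ form a
compact convex set. The minimax theorem allows us to take the infimum over $(c_i)$
first. Under $\sum_ic_i=0$ this infimum is $-\infty$ unless the expression in
braces is constant in $i$. Without the constraint, that expression must vanish.
This gives \eqref{extremal}.

The mean vector in \eqref{extremal} has scalar product at most $\sigma(P)$ with
every $(c_i)$. Hence the laws under $(x_n,\mu_n)$ and $(0,0)$ are at Mahalanobis
distance at most one. Any test between them has an error probability at least the
standard normal tail at $1/2$, which exceeds $1/4$. So under one of the two laws any
estimator errs by at least $\rho_n/2$ with probability at least $1/4$. For the
subclass, compare instead $(x_n,\nu_n^+)$ with $(0,\nu_n^-)$.
\end{proof}

\begin{lem}[Analytic test functions]\label{lem:test}
Let $M$ be analytic in $\Omega$ with $|M(s)|\le A_0(1+|s|)^{-3}$. If
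$P(0)\int_{i\R}M\,ds=0$, then
\[
\Bigl|\int_{i\R}se^{-st}M(s)\,ds\Bigr|
\le CA_0\sup_E|\beta_P|+\int_\R|P(i\lambda)M(i\lambda)|\,d\lambda,
\]
where $C$ is an absolute constant.
\end{lem}
\begin{proof}
We have $se^{-st}=s\beta_P(s)-P(s)+P(0)$. The function $\beta_P$ is bounded and
analytic in $\CC_+$, so $s\beta_PM=O(|s|^{-2})$. By Cauchy's theorem and dominated
convergence, its integral over $i\R$ equals its integral over the boundary of the
$\epsilon$-neighborhood $E_\epsilon$ of $E$, suitably oriented. A convex curve has
length at most $2\pi R$ in a disk of radius $R$. The integral is therefore at most
$CA_0\sup_{E_\epsilon}|\beta_P|$. Let $\epsilon\to0$, using uniform continuity of
$\beta_P$ on $\re s\ge\kappa/2$.
\end{proof}

The coefficient of $y^j$ in $\Ch_d(1-2y)$ is
$(-4)^j\prod_{l=0}^{j-1}(d^2-l^2)/(2j)!$. Comparison with the series of $\cosh$
gives, for complex $y$,
\begin{equation}\label{cheb}
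\begin{aligned}
|1-\Ch_d(1-2y)|&\le2\sinh^2(d\sqrt{|y|}),\\
1-\Ch_d(1-2y)&=2d^2y+O(d^4|y|^2)\qquad\text{if }d^2|y|\le2.
\end{aligned}
\end{equation}
We also use Bernstein's inequality. A polynomial $U$ of degree at most $d$ that is
bounded by one on $[-1,1]$ satisfies $|U(w)|\le|w+\sqrt{w^2-1}|^d$, with the branch
of modulus at least one. In particular,
\begin{equation}\label{bern}
|U(w)|\le\exp(Cd\sqrt{|w-1|}),\qquad w\in\CC.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:crit} and Corollary~\ref{cor:weights}}
\paragraph{Passage to the limit.}
Suppose that $\rho_n\ge c>0$ along a subsequence, and consider \eqref{extremal}.
The $g_n$ are uniformly bounded and equicontinuous, and the $m_n$ are
$B$-Lipschitz. The step function equal to $\tau e_i$ on $[t_i,t_i+h)$ has $L^2$
norm at most $\tau\sqrt h\to0$. Averaging over $t_i\le1$ shows that $x_n$ is
bounded. Pass to a further subsequence along which $x_n$ converges, $\nu_n$
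converges weakly$^*$, and $G_n$ converges weakly. We obtain $\mu\in\cM$, $x\in\R$,
and $G\in L^2(F)$ with
\begin{equation}\label{limit}
\mu(t)>0,\qquad x+m(u)=\int e^{i\lambda u}G(\lambda)F(d\lambda),\quad u\ge0.
\end{equation}
If $\rho_n^0\ge c$, the same argument gives \eqref{limit} with $x=0$.

\paragraph{Part (i).}
By Lemma~\ref{lem:dual}, it suffices to rule out \eqref{limit}. Put
\[
\Phi_1(s)=\int\frac{G(\lambda)F(d\lambda)}{s+i\lambda},\qquad
\Phi_2(s)=\frac1s\Bigl\{x+\int_E\frac{\nu(d\zeta)}{\zeta-s}\Bigr\}.
\]
Integrating \eqref{limit} against $e^{su}$ gives $\Phi_1=\Phi_2$ for $\re s<0$.

Both functions are of bounded type in $\Omega$. To check this, we may take the two
measures to be positive and nonzero, by linearity. Then $\re\Phi_1>0$ in $\CC_+$.
For $\Phi_2$, fix $\zeta_0\in E$. If $s\notin E$, the set
$\{(\zeta-s)/(\zeta_0-s):\zeta\in E\}$ is closed and convex, contains $1$, and
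omits $0$. It therefore lies in an open half-plane that contains $1$ and is bounded
by a line through $0$. The same is true of its set of reciprocals. Thus
$(\zeta_0-s)\int(\zeta-s)^{-1}\nu(d\zeta)$ omits $(-\infty,0]$, and it is the
square of a function with positive real part.

Since $\Phi_2$ is analytic across $i\R\setminus\{0\}$, we have, locally uniformly
in $\lambda\ne0$ as $\epsilon\downarrow0$,
\begin{equation}\label{jump}
\begin{aligned}
(\Phi_1-\Phi_2)(\epsilon-i\lambda)
&=\Phi_1(\epsilon-i\lambda)-\Phi_1(-\epsilon-i\lambda)+o(1)\\
&=\int\frac{2\epsilon\,G(u)F(du)}{\epsilon^2+(u-\lambda)^2}+o(1).
\end{aligned}
\end{equation}
By Fatou's theorem the limit is $2\pi G(\lambda)f(\lambda)$ almost everywhere. Now
$f$ is even, $|G|^2f$ is integrable, and
\[
2\log|Gf|\le\log^+(|G|^2f)+\log f.
\]
The right side has $\omega$-integral $-\infty$. Hence $\Phi_1=\Phi_2$ in $\Omega$.
By \eqref{jump}, the Poisson integral of the measure $GF$ tends to zero locally
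uniformly away from the origin. So $GF$ is concentrated at the origin. Then $x+m$
is constant, contrary to $\mu(t)>0$.

\paragraph{Harmonic measure.}
If $E$ is bounded, map $\CC_+$ onto a disk by a M\"obius transformation. The image
of $E$ is compact in the disk. The Green function of the image of $\Omega$ has a
continuous, nonvanishing normal derivative on the circle. Hence
$d\omega/d\lambda\asymp(1+|\lambda|)^{-2}$.

In cases (b) and (c), $\Omega$ is a polygon with two vertices at infinity. Each has
opening $\vartheta'=\pi/2$ in case (b) and $\vartheta'=\pi/2-\vartheta$ in case
(c). The Schwarz--Christoffel formula gives
$d\omega/d\lambda\asymp(1+|\lambda|)^{-1-\pi/\vartheta'}$. Thus the corollary
follows from the theorem.

\paragraph{Part (ii).}
There is an analytic $O\not\equiv0$ in $\Omega$ with $|O|\le1$ and
$|O(i\lambda)|^2\le f(\lambda)$ almost everywhere. If $E$ is bounded, take the
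outer function in $\CC_+$ with modulus $\min\{1,\sqrt f\}$. If $E$ is unbounded,
$\Omega$ is simply connected. Take the outer function in $\Omega$ with that modulus
on $i\R$ and modulus one on $\partial E$.

We may assume that $O$ has no meromorphic extension to $\CC_+$. Otherwise, choose
distinct $\zeta_1,\zeta_2\in E$ and multiply $O$ by
$c\sqrt{(s-\zeta_1)(s-\zeta_2)}/(1+s)$ with $c$ small. This factor is bounded and
single-valued in $\Omega$, and has no such extension.

Put $M_0=O/(1+s)^3$. The two functions
\[
u\mapsto\int_{i\R}e^{-su}M_0\,ds,\qquad
u\mapsto\int_{i\R}se^{-st}e^{-su}M_0\,ds
\]
are linearly independent on $[0,\infty)$. Indeed, by the Paley--Wiener theorem, a
linear relation would make some nonzero $(a_1+a_2se^{-st})M_0$ agree on $i\R$ with
a function in $H^2(\CC_+)$. They would then agree in $\Omega$, and $O$ would extend
meromorphically.

A linear combination $M$ of two functions $e^{-su}M_0$ therefore satisfies
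$\int_{i\R}M\,ds=0$ and $\int_{i\R}se^{-st}M\,ds=1$. Lemma~\ref{lem:test} and
Cauchy--Schwarz give $1\le C\cE(P)$ for every filter. Thus $\inf_n\rho_n^0>0$.
Lemma~\ref{lem:dual} gives the risk bound. The Cameron--Martin theorem, applied to
\eqref{limit} with $x=0$, gives the equivalence of laws. \qed

\subsection{The upper bound in Theorem~\ref{thm:rate}}\label{sec:upper}
From now on $L=\log\Lambda$ and $n$ is large.

\begin{lem}[Separating filter]\label{lem:sep}
If $\delta$ is small enough, then $\Pi$ is a real polynomial of degree less than
$J+J'$, and
\[
\sup_{s\ge\kappa}|\Pi(x(s))-1|\le Cr_n,\qquad
|\Pi(x(i\lambda))|\le Cr_n\exp\Bigl\{\frac{\lambda^2}{4b}-c|\lambda|^{3/2}\Bigr\},
\quad\lambda\in\R.
\]
\end{lem}
\begin{proof}
\emph{Step 1: the interpolation line.} We first show that
\begin{equation}\label{I}
I=\int_\R\frac{dy}{|A(iy)|}\le Cr_n.
\end{equation}
Write $p_0(\phi)=\{p(\phi)+p(-\phi)\}/2$. Then $|A(iy)|\ge p_0(\phi)$ with
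$\phi=\sqrt{\alpha^2+y^2}$. Since
$\sum_{j\le J}j^{-1}\{j^{-1/4}+(j/W^2)^{1/4}\}=O(1)$,
\[
\log p(\alpha)=\frac{\alpha}{4\pi b}\log J+O(1)=\frac{\kappa^2}{4\pi b}L+O(1).
\]
For $\alpha\le\phi\le\sqrt J$, we have $(\log p)'(\phi)=\sum_j(y_j+\phi)^{-1}\ge cL$
and
\[
\frac{|p(-\phi)|}{p(\phi)}\le\exp\Bigl(-\sum_{y_j\ge\sqrt J}\frac\alpha{y_j}\Bigr)
\le\frac12.
\]
So $p_0(\phi)\ge p(\alpha)e^{cL(\phi-\alpha)}/4$ in this range, which contributes at
most $CL^{-1/2}/p(\alpha)\le Cr_n$ to $I$. The polynomial $p_0$ is even, has
nonnegative coefficients, and satisfies $p_0(0)=1$. For $\phi\ge\sqrt J$ this gives
$p_0(\phi)\ge\{p_0(\sqrt J)-1\}\phi^2/J$. The remaining range therefore contributes
at most $C\sqrt J/p_0(\sqrt J)=o(r_n)$. This proves \eqref{I}.

For $\re x\ne0$, the integral of $(x-iy)^{-1}$ over $[-R,R]$ tends to
$\pi\operatorname{sgn}\re x$. Thus \eqref{Pi} converges, and
\begin{equation}\label{Pi-error}
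|\Pi(x)-\mathbf1_{\{\re x>0\}}|\le\frac{I\,|A(x)|}{2\pi|\re x|}.
\end{equation}
Each truncated integral is a real polynomial of degree less than $J+J'$. Hence so
is the limit, and the convergence holds for all $x$. We also have
\begin{equation}\label{Pi-crude}
|\Pi(x)|\le1+I\max_{|x'-x|\le2}|A(x')|,\qquad x\in\CC.
\end{equation}
To see this, bound the difference quotient of $A$ by Cauchy's estimate where
$|x-iy|\le1$. On the rest of the line, the principal value of $\int dy/(x-iy)$ has
modulus at most $\pi$, and the term containing $A(x)$ is at most $I|A(x)|$.

\emph{Step 2: the set $E$.} Since $y_j\ge4\pi bj$, the product formula for $\sinh$
gives
\begin{equation}\label{sinh}
\log|p(i\xi)|\le\frac12\sum_{j\ge1}\log\Bigl\{1+\frac{\xi^2}{(4\pi bj)^2}\Bigr\}
\le\frac\xi{8b},\qquad\xi\ge0.
\end{equation}
For $s\ge\kappa$ we have $v(s)\in[\kappa,\kappa+W]$, so $x=x(s)\in[\alpha,D]$.
Here $\phi=i\xi$ with $0\le\xi\le x$, and $0\le(1-x/D)^{J'}\le e^{-x/(8b)}$. Thus
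$|A(x)|\le1$. The first assertion follows from \eqref{I} and \eqref{Pi-error}.

\emph{Step 3: frequencies $|\lambda|\le\delta W$.} In the estimates for $A$ in this
step and the next, the constants do not depend on $\delta$ or $\eta$. Apply
\eqref{cheb} with $y=1-e^{-(i\lambda-\kappa)H}$. Since
$|y|\le e^{\kappa H}H(|\lambda|+\kappa)$ and $H\le1/W$, we get
$v(i\lambda)=i\lambda+O((1+|\lambda|)^2/W)$. Hence
\begin{equation}\label{xlocal}
x=x(i\lambda)=-\lambda^2-\alpha+O\bigl((1+|\lambda|)^3/W\bigr).
\end{equation}
In particular $\re x\le-\alpha/2$ if $\delta$ is small. Put
$\xi=\sqrt{\lambda^4+2\alpha\lambda^2}\in[\lambda^2,\lambda^2+\alpha]$. Then
$\phi^2+\xi^2=O((1+|\lambda|)^5/W)$. Choose the sign of $\phi$ so that
$|\phi-i\xi|\le|\phi+i\xi|$. Comparing the factors one by one gives
\begin{equation}\label{perturb}
|p(\pm\phi)|\le|p(i\xi)|e^\Delta,\qquad
\Delta=|\phi-i\xi|\sum_{j\le J}|y_j+i\xi|^{-1}.
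\end{equation}
For $|\lambda|\le1$ we have $\Delta\le CW^{-1/2}\log J$, so $|A(x)|\le C$.

Let $1\le|\lambda|\le\delta W$. As $|\phi+i\xi|\ge\xi$, we have
$|\phi-i\xi|\le C|\lambda|^3/W$. Also $|y_j+i\xi|\ge y_j^{3/4}\xi^{1/4}$. Therefore
\[
\Delta\le C\frac{|\lambda|^3}W\Bigl(\frac J{\lambda^2}\Bigr)^{1/4}
\le C\delta\,\frac{|\lambda|^{5/2}}{\sqrt W}.
\]
By \eqref{xlocal},
\[
J'\log|1-x/D|\le\frac{\lambda^2}{8b}+C+C\sqrt\delta\,\frac{|\lambda|^{5/2}}{\sqrt W}.
\]
The two correction terms in $y_j$ absorb these errors. There are at least
$\lambda^2/2$ integers $j\in[\lambda^2,2\lambda^2]$, and $\xi/j\asymp1$ for each of
them. Replacing $4\pi bj$ by $y_j$ when $j\le J$, or omitting the factor when
$j>J$, lowers the corresponding term in \eqref{sinh} by at least
$c\{|\lambda|^{-1/2}+(|\lambda|/W)^{1/2}\}$. Thus
\[
\log|p(i\xi)|\le\frac{\lambda^2}{8b}+C-c|\lambda|^{3/2}
 -c\,\frac{|\lambda|^{5/2}}{\sqrt W}.
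\]
For small $\delta$, these three bounds and \eqref{perturb} give
$\log|A(x)|\le\lambda^2/(4b)-c|\lambda|^{3/2}+C$. Now use \eqref{I} and
\eqref{Pi-error}.

\emph{Step 4: frequencies $|\lambda|>\delta W$.} Put
$\varrho=e^{\kappa H}(|\lambda|+\kappa)/W\ge\delta$. Uniformly in this range,
$\varrho=(1+o(1))|\lambda|/W$. By \eqref{cheb},
$|v(i\lambda)|\le\kappa+W\sinh^2\sqrt\varrho$. If $|x'-x(i\lambda)|\le2$, then
\[
\frac{|x'|+\alpha}D\le1.1\sinh^4\sqrt\varrho\le1.1\varrho^2e^{2\varrho/3}
\le e^{3\varrho^2/2}-1.
\]
We used $\sinh u\le ue^{u^2/6}$ and $e^u-1\ge ue^{u/2}$ for $u\ge0$, together with
$\frac32\exp(3\varrho^2/4-2\varrho/3)\ge\frac32e^{-4/27}>1.1$. At $x'$ we have
$|\phi|\le|x'|+\alpha$ and $1+|\phi|/y_j\le(1+|\phi|/D)(1+D/y_j)$. Moreover,
\[
\sum_{j\le J}\log(1+D/y_j)\le\sum_{j\le J}\sqrt{D/y_j}\le C\delta^3W^2
\le C\delta\lambda^2.
\]
Consequently, for small $\delta$,
\[
\log|A(x')|\le\tfrac32(J+J')\varrho^2+C\delta\lambda^2
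\le\Bigl\{\frac3{16b}+C\delta+o(1)\Bigr\}\lambda^2\le\frac{\lambda^2}{5b}.
\]
By \eqref{Pi-crude}, $|\Pi(x(i\lambda))|\le Ce^{\lambda^2/(5b)}$. This implies the
second assertion, because $|\lambda|\ge\delta\eta\Lambda/4$ and
$\log(1/r_n)=O(L)$.
\end{proof}

The degree of $\Pi(x(s))$ in $e^{-(s-\kappa)H}$ is at most
$2d(J+J')\le C\eta^{3/2}\Lambda^{3/2}H^{-1/2}$. As a polynomial in this variable,
it is bounded by $2$ on $[0,1]$. By \eqref{budget} and \eqref{bern}, we can choose
$\eta$ so small that it involves only times in $[0,T/2]$ and
\begin{equation}\label{gain}
\sup_\lambda|\Pi(x(i\lambda))|\le2e^{N/4}.
\end{equation}

The $\iota$ stencils that define $Q$ are disjoint and lie in $[t,t+(k+1)h']$. Every
coefficient $q_i$ of $Q$ is $O(\Lambda/\iota)$, and $Q(0)=0$. Hence
\[
|Q(i\lambda)|\le C|\lambda|,\qquad\sum_iq_i^2\le Ch\Lambda^3.
\]
For $s\ge\kappa$, the derivative of each interpolation error of $u\mapsto e^{-su}$
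has $k$ zeros in that interval, by Rolle's theorem. This gives
\[
|Q(s)/s+e^{-st}|\le C\Lambda^{-k}s^ke^{-st}\le C\Lambda^{-k}=o(r_n).
\]
It follows that $P_n$ is a filter, that $P_n(0)=0$, and that
\[
\beta_{P_n}(s)=e^{-st}\{1-\Pi(x(s))\}+\Pi(x(s))\{e^{-st}+Q(s)/s\}=O(r_n)
\]
uniformly on $E$. By (G), Lemma~\ref{lem:sep}, \eqref{gain}, and Parseval's
identity,
\[
\sigma(P_n)^2\le Cr_n^2\int_\R\lambda^2e^{C_0|\lambda|-2c|\lambda|^{3/2}}d\lambda
 +C\tau^2h\Lambda^3e^{N/2}\le Cr_n^2.
\]
The last inequality uses $\tau^2h\le e^{-N}$ and $N\ge\Lambda^2$. Thus
$\cE(P_n)\le Cr_n$. Only the upper bound on $f$ in (G) was used. All choices and
constants can be made uniform for $b$ in a compact subinterval of $(0,\infty)$.
\qed

\subsection{The lower bounds in Theorem~\ref{thm:rate}}
The first lemma explains the three entries of $\Lambda_n$.

\begin{lem}[Growth of a filter]\label{lem:growth}
If $\cE(P)\le1$, then
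\[
\int_\lambda^{\lambda+1}|P(iu)|^2du\le\exp(C\Lambda^{3/2}\lambda^{1/2}),
\qquad\lambda\ge\Lambda.
\]
\end{lem}
\begin{proof}
The function $P(i\lambda)$ has period $2\pi/h$. If $\Lambda=1/h$, then (G) bounds
its squared integral over a period by $e^{C\Lambda^2}$. If $N<n$ and
$\Lambda=N^{1/2}$, Parseval's identity bounds that integral by
$2\pi/(\tau^2h)=2\pi e^{\Lambda^2}$. Both bounds suffice.

In the remaining cases $\Lambda^3=NT$. Put $P_0=P-P(0)$, so that $|P_0(s)|\le Cs$
on $E$. We claim that
\begin{equation}\label{growth}
|P_0(i\lambda)|\le C\Lambda^3\exp\bigl\{C\sqrt{NT(|\lambda|+\kappa)}\bigr\},
\qquad\lambda\in\R.
\end{equation}
If $N=n$, regard $P_0$ as a polynomial of degree at most $n$ in
$z=e^{-(s-\kappa)h}$. It is bounded by $C/h\le C\Lambda^3$ on $[1/e,1]$. At
$s=i\lambda$ we have $|z-1|\le Ch(|\lambda|+\kappa)$, and \eqref{bern} gives
\eqref{growth}.

If $N<n$, then $\Lambda\le N^{1/2}$ forces $T^2\le N$. Hence
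$\sum_i|c_i|\le\sqrt{n+1}/\tau\le\sqrt{2T}e^{N/2}\le e^N$. Put $R=N/T$. Then
$|P_0|\le2e^{2N}$ in the disk $|s-\kappa|\le R$, and $|P_0|\le C\Lambda^3$ on its
radius $[\kappa,\kappa+R]$. In the disk slit along this radius, the harmonic
measure of the circle at $s$ is at most $C\sqrt{|s-\kappa|/R}$, as one sees by
taking a square root. The two-constants theorem gives \eqref{growth} inside the
disk. Outside it, use $|P_0(i\lambda)|\le2e^N$.

Finally, (G) gives $\int_0^1|P(i\lambda)|^2d\lambda\le C$. Together with
\eqref{growth}, this yields $|P(0)|\le\exp(C\Lambda^{3/2})$, and the lemma follows.
\end{proof}

It suffices to consider filters with $\cE(P)\le1$. For a large constant $C_1\ge1$
put
\[
q(\lambda)=\frac{\min\{\lambda^2,C_1\Lambda|\lambda|\}}{4b}
 +\frac{C_0}2(1+|\lambda|).
\]
On $|\lambda|\le C_1\Lambda$ we have $e^{-2q}\le f$. On the rest of the line, apply
Lemma~\ref{lem:growth} on unit intervals. For $C_1$ large enough this gives
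\begin{equation}\label{weighted}
\Bigl\{\int_\R|P(i\lambda)|^2e^{-2q(\lambda)}d\lambda\Bigr\}^{1/2}
\le\cE(P)+e^{-\Lambda^2}.
\end{equation}

\paragraph{A function with modulus $e^{-q}$.}
For $s\in\Omega$, define with the principal square root
\[
\Theta(s)=s\sqrt{\kappa^2-s^2}\,S(s^2),\qquad
S(u)=\frac2\pi\int_0^\infty
 \frac{q(\lambda)\,d\lambda}{(\lambda^2+u)\sqrt{\lambda^2+\kappa^2}}.
\]
If $u=s^2$ lies in the upper half-plane, the argument of
$s\sqrt{\kappa^2-s^2}/(\lambda^2+u)$ is
\[
\tfrac12\arg u+\tfrac12\arg(u-\kappa^2)-\arg(u+\lambda^2)-\tfrac\pi2.
\]
This lies in $[-\pi/2,\pi/2]$, because
$0<\arg(u+\lambda^2)\le\arg u\le\arg(u-\kappa^2)<\pi$. By symmetry and continuity,
$\re\Theta\ge0$ in $\Omega$. The real part of $sS(s^2)$ is the Poisson integral in
$\CC_+$ of $q(\lambda)/\sqrt{\lambda^2+\kappa^2}$. Hence
$\re\Theta(i\lambda)=q(\lambda)$ almost everywhere.

\paragraph{The saddle point.}
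Let $\Gamma\subset\Omega$ be the curve $s(y)=\sqrt{\alpha+iy}$, $y\in\R$, and put
$s_0=s(0)$. On this curve,
\[
\Theta(s(y))=\sqrt{\alpha^2+y^2}\,S(\alpha+iy).
\]
The definition of $q$ gives $S(\alpha)=L/(2\pi b)+O(1)$. Thus
\begin{equation}\label{height}
L^{-1/2}e^{-\alpha S(\alpha)}\asymp r_n.
\end{equation}
Since $q(\lambda)\le C(1+\lambda^2)$, we also have
\begin{equation}\label{Slocal}
|S(\alpha+iy)-S(\alpha)|\le C|y|,\qquad
0\le S(\alpha)-\re S(\alpha+iy)\le Cy^2.
\end{equation}
The integrand of $\re S(\alpha+iy)$ is positive. For $|y|\le\Lambda$, restricting it
to $[\sqrt\Lambda,\Lambda]$ gives $\re S\ge cL$. For $|y|\ge\Lambda$, restricting it
to $[\sqrt{|y|},2\sqrt{|y|}]$ gives
$\re S\ge cq(\sqrt{|y|})/|y|\ge c\sqrt{\Lambda/|y|}$. Hence
$\re\Theta(s(y))\ge cL\sqrt{|y|}$ for all $|y|\ge1$. Use this when $|y|$ exceeds a
large constant, and \eqref{Slocal} otherwise. We obtain
\begin{equation}\label{dom}
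\re\Theta(s(y))-\alpha S(\alpha)\ge cL\min\{y^2,\sqrt{|y|}\},\qquad y\in\R.
\end{equation}

Define a linear function and a complex measure on $\Gamma$ by
\[
z_n(s)=\frac{\sqrt L\,(s-s_0)}{s'(0)},\qquad
\pi_n(ds)=\sqrt L\,e^{\alpha S(\alpha)-\Theta(s)}(1+s)^{-5}ds.
\]
Substitute $y=w/\sqrt L$. Then $z_n(s(y))\to w$, and $|z_n(s(y))|\le|w|$ because
$|s'(y)|\le|s'(0)|$. By \eqref{Slocal},
$\Theta(s(y))-\alpha S(\alpha)\to w^2/(2\pi b\kappa^2)$. The right side of
\eqref{dom} is at least $c\min\{w^2,\sqrt{|w|}\}$. By dominated convergence, for
each integer $j\ge0$,
\begin{equation}\label{moments}
\int_\Gamma z_n^j\,d\pi_n\to\frac{s'(0)}{(1+s_0)^5}
 \int_\R w^je^{-w^2/(2\pi b\kappa^2)}dw,\qquad
\int_\Gamma|z_n|^j\,|d\pi_n|=O(1).
\end{equation}
The limiting Hankel matrices are nonsingular. For $\ell\in\{0,1,2\}$ there is
therefore a monic polynomial $U_\ell$ of degree $\ell$, with coefficients bounded
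in $n$, such that
\[
\int_\Gamma U_\ell(z_n)z_n^j\,d\pi_n=0\quad(0\le j<\ell),\qquad
\Bigl|\int_\Gamma U_\ell(z_n)z_n^\ell\,d\pi_n\Bigr|\ge c.
\]

\paragraph{Conclusion.}
Take
\[
M(s)=e^{-\Theta(s)}(1+s)^{-5}U_\ell(z_n(s)).
\]
Then $|M(s)|\le CL^{\ell/2}(1+|s|)^{-3}$ in $\Omega$, with an additional factor
$e^{-q}$ on $i\R$. Let $\chi(s)=se^{-st}$. The integrals of $M$ and $\chi M$ over
$i\R$ can be moved to $\Gamma$. The derivatives of $\chi$ are bounded in the sector
$|\arg s|\le\pi/4$, which contains $\Gamma$. Expand $\chi$ at $s_0$ to order
$\ell$, and use \eqref{height} and \eqref{moments}. If $\chi^{(\ell)}(s_0)\ne0$, we
find
\[
\Bigl|\int_{i\R}\chi M\,ds\Bigr|
=L^{-1/2}e^{-\alpha S(\alpha)}\Bigl|\int_\Gamma\chi\,U_\ell(z_n)\,d\pi_n\Bigr|
\ge cr_nL^{-\ell/2}.
\]
If also $P(0)\int_{i\R}M\,ds=0$, then Lemma~\ref{lem:test}, Cauchy--Schwarz, and
\eqref{weighted} give
\[
cr_nL^{-\ell/2}\le CL^{\ell/2}\{\cE(P)+e^{-\Lambda^2}\},
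\qquad\text{so}\qquad\cE(P)\ge cr_nL^{-\ell}.
\]
For filters with $P(0)=0$, take $\ell=0$. This proves $\rho_n\ge cr_n$. For general
filters, note that $\chi'(s)=(1-st)e^{-st}$ and $\chi''(s)=t(st-2)e^{-st}$ cannot
both vanish at $s_0$. Take $\ell=1$ or $\ell=2$ accordingly. Then
$\int_{i\R}M\,ds=0$ by orthogonality, and $\rho_n^0\ge cr_nL^{-2}$.
Lemma~\ref{lem:dual} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}
By \eqref{budget}, $P_*$ involves only times in $[0,T]$. Since $P_*(0)=0$ and
$|P_*|\le2$ on $E$, the mean of $P_*[Y]$ is at most $2B/\kappa$ in absolute value.
By \eqref{cheb} and \eqref{budget}, the Chebyshev factor of $P_*$ is bounded on
$i\R$ by $e^{2\sqrt2d_*}\le e^{N/4}$. The measurement errors therefore contribute
at most $\tau^2\iota^{-1}e^{N/2}\le2\Lambda e^{-N/2}=o(1)$ to the variance.

Equation \eqref{cheb} also gives
$|P_*(i\lambda)|\le\exp(\Lambda^{3/2}|\lambda|^{1/2})$. For a bound in the other
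direction, let $\epsilon>0$ be small and $\epsilon\Lambda\le\lambda\le2\epsilon\Lambda$.
The averaging factor then has modulus at least $1/2$. For
$y=1-e^{-i\lambda H}=i\lambda H\{1+O(\epsilon)\}$ we have
$|\im\arcsin\sqrt y|\ge\sqrt{\lambda H}/2$. Hence
\[
|\Ch_{d_*}(1-2y)|=|\cos(2d_*\arcsin\sqrt y)|\ge\sinh(d_*\sqrt{\lambda H}).
\]
So $|P_*(i\lambda)|\ge\exp(c\sqrt\epsilon\,\Lambda^2)$ on this interval, with an
absolute constant $c$. For fixed $\theta>0$, choose $\epsilon$ so small that
$\theta\epsilon^2<c\sqrt\epsilon/2$. The two bounds give, for large $n$,
\[
c_\theta\Lambda^2\le\Psi_n(\theta)\le C\theta^{-1/3}\Lambda^2+C_\theta,
\]
where $C$ is absolute. Put $\theta_0=1/b$, and fix $\theta_1>2\theta_0$ with
$C\theta_1^{-1/3}<c_{2\theta_0}/2$. The function $\Psi_n$ is convex, so
\begin{equation}\label{slope}
\Psi_n'(\theta)\le\frac{\Psi_n(\theta_1)-\Psi_n(2\theta_0)}{\theta_1-2\theta_0}
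\le-c\Lambda^2,\qquad0<\theta\le2\theta_0.
\end{equation}

By (G) and the inequality $C_0|\lambda|\le\lambda^2/(2\Lambda)+C_0^2\Lambda/2$,
\[
\Psi_n(\theta_0+\Lambda^{-1})-C\Lambda\le\log\sigma(P_*)
\le\Psi_n(\theta_0-\Lambda^{-1})+C\Lambda.
\]
The variable $P_*[Y]$ is normal, with bounded mean and diverging variance. Thus
$\log|P_*[Y]|=\log\sigma(P_*)+O_P(1)$, uniformly in $(x_0,\mu)$. By \eqref{slope},
$1/\widehat b_n-\theta_0=O_P(\Lambda^{-1})$. For the Gaussian kernel,
$\log\sigma(P_*)=\Psi_n(\theta_0)+O(1)$, and the error is $O_P(\Lambda^{-2})$.

With probability tending to one, $\widetilde b_n$ therefore belongs to
$[b,b+3/L]\cap L^{-1}\mathbb Z$. This is a deterministic set of at most four
points. For each point $b'$ in it, $f$ satisfies the upper bound in (G) with $b'$
in place of $b$, and $r_n(b')\le Cr_n(b)$. By Section~\ref{sec:upper}, each
$\widehat\mu_n(t;b')$ has root mean square error $O(r_n(b))$, uniformly in
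$(x_0,\mu)$. A union bound over these points proves the theorem. \qed

\section{Concluding remarks}\label{sec:end}
Whether a mixture of decaying exponentials can be recovered is decided by the
high-frequency spectrum of the noise, weighted by a harmonic measure that depends
on the possible decay rates. For OU and Mat\'ern noise, no method recovers these
drifts. For the Gaussian kernel, an infinite-dimensional class of DRI drifts can be
recovered at a polynomial rate from exact observations. That class contains the
example in which increment least squares is inconsistent.

The optimal filters are long and have large coefficients. The dependence of
$\Lambda_n$ on $\tau_n$ shows that the resulting sensitivity to measurement error
belongs to the problem, and cannot be removed by another estimator.

Three questions remain open. When $x_0$ is known, our bounds determine the exponent
but differ by a factor $(\log\Lambda_n)^2$. The estimator adapts to the kernel but
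requires $\kappa$. For complex decay rates we have the criterion, but not the
minimax rate.

\end{document}
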